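\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\sL}{\mathscr{L}}
\newcommand{\sB}{\mathscr{B}}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator*{\essinf}{ess\,inf}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{An Elementary Proof of the Bellman Equation for\\
Convex Scoring Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
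We give a short, self-contained proof of the Bellman theorem of Han, Liu and
Yu for risk objectives built from convex scoring functions. As in their
theorem, the transition density and the cost may be discontinuous. Their
statement defines policies as densities, their proof uses point masses, and
the printed statement can fail for densities. We treat both classes. With
point masses allowed, we prove the whole theorem from Fubini's theorem, outer
measure and compactness, without quoting a selection theorem or the theory of
analytic sets. For densities, an explicit policy proves the theorem with an
essential infimum, and hence proves the printed statement in every model in
which it is true. In both cases the convergence of the values is uniform.

\vspace{0.1in}
\noindent\textbf{Keywords}: Risk-sensitive reinforcement learning, Bellman
equation, convex scoring function, discontinuous Markov decision process
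\end{abstract}

\section{Introduction}

Risk-sensitive reinforcement learning replaces the expected total cost of a
Markov decision process (MDP) by a risk measure of that cost. \citet{HLY},
henceforth HLY, study the problem
\begin{equation}\label{eq:problem}
\inf_{\pi}\inf_{\upsilon\in\R}
h\left(\E_\pi\left[f\left(\sum_{t=0}^{T-1}c(S_t,A_t,S_{t+1}),\upsilon\right)
\right],\upsilon\right),
\end{equation}
where $f$ is a convex scoring function. Their framework rests on their
Theorem~1, which is our subject. It says that, once the accumulated cost is
added to the state, the Bellman recursion bounds the value of every policy
from below, and one sequence of policies approaches this bound at every
state. Its distinguishing feature is that the MDP need not be continuous or
even semicontinuous.

The state augmentation goes back at least to \citet{BO11} and \citet{BR14},
who work under continuity and compactness conditions; see \citet{CL26} for a
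recent treatment of finite MDPs. Without such conditions, the difficulty is
measurability. An infimum over uncountably many actions has to be integrated
at the next step, and nearly optimal actions, chosen state by state, have to
form a policy. The proof in HLY addresses neither point. The omission is
substantial, since the conclusion implies that projections of Borel sets are
Lebesgue measurable (Example~\ref{ex}).

The standard complete argument is the theory of Borel models of \citet{BFO74}
and \citet[Chapters 7 and 8]{BS78}, which is the closest earlier work. It
applies to the augmented MDP and essentially contains the point-mass form of
the theorem. It relies on analytic sets, lower semianalytic functions,
universally measurable kernels and the Jankov--von Neumann selection theorem.
We simplify the proof in three ways.

Firstly, integration against the transition density turns a Lebesgue
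measurable value function into a Borel function. Every step of the recursion
therefore minimizes a \emph{Borel} function, and no semianalytic class has to
be carried through the induction. Continuity of $f$ then reduces the
minimization to countably many decision rules. For another use of dominated
transitions in place of continuity, see \citet{Yu19}.

Secondly, the only selection result still needed concerns a Borel subset of a
compact space, and we prove it in full in two short lemmas. The result itself
is classical; Remark~\ref{rem:credit} gives the origins of the argument.

Thirdly, policies with densities require no selection at all. It is enough to
condition a reference measure on the set of nearly optimal actions. This is an
unregularized counterpart of the Gibbs policies with which \citet{KLSSZ}
handle merely measurable data.

Section~\ref{sec:pre} fixes the model, and Section~\ref{sec:form} defines
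policies and their values. The results are stated in Section~\ref{sec:meth}
and proved in Section~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:pre}

\subsection{Markov Decision Process}

The state space $\cS$ and the action space $\cA$ are compact metric spaces.
They carry nonzero $\sigma$-finite Borel measures $\nu_\cS$ and $\nu_\cA$,
such as counting measure in the discrete case and Lebesgue measure in the
continuous case. Transitions have a probability density $p(s'|s,a)$ with
respect to $\nu_\cS$, and the cost $c(s,a,s')$ is bounded. Both $p$ and $c$
are Borel functions. This is the model of HLY, with its implicit measurability
conventions written out.

Let $\sL$ be the $\nu_\cS$-completion of the Borel $\sigma$-field $\sB(\cS)$.
In the continuous case, $\sL$ consists of the Lebesgue measurable sets. A
function on $\cS\times\R$ is called \emph{measurable} if it is
$\sL\otimes\sB(\R)$-measurable.

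\subsection{Scoring Functions}

A convex scoring function is a map $f:\mathcal D\times\R\to\R$, with
$\mathcal D\subset\R$, that is convex in its second argument. The theorem
concerns a fixed $\upsilon$, so neither this convexity nor the function $h$ in
\eqref{eq:problem} plays a role. We fix $\upsilon$, drop it from the notation,
and keep only the following part of Assumption~1 of HLY.

\begin{assumption}\label{ass}
The set $\mathcal D$ is compact and $f(\cdot,\upsilon)$ is continuous on it.
\end{assumption}

To avoid tracking domains, extend $f(\cdot,\upsilon)$ to a bounded, uniformly
continuous function $F$ on $\R$, linearly across the gaps of $\mathcal D$ and
by constants beyond its endpoints. This changes no value that was already
defined in terms of $f$. Put
\[
\omega(\delta)=\sup_{|x-x'|\le\delta}|F(x)-F(x')|,
\]
so that $\omega(\delta)\to0$ as $\delta\to0$.

\section{Problem Formulation}\label{sec:form}

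The augmented state is $(S_t,Y_t)$, where $Y_{t+1}=Y_t-c(S_t,A_t,S_{t+1})$.
HLY state their theorem for $y$ in a compact interval $\mathcal Y$; we allow
all $y\in\R$. A \emph{policy} is a family of Borel probability measures
$\pi(\dd a|t,s,y)$ on $\cA$, for $0\le t<T$, such that $\pi(C|t,\cdot,\cdot)$
is measurable for every Borel set $C$. Write $\bar\Pi$ for the set of all
policies, and $\tilde\Pi$ for the set of those given by densities with respect
to $\nu_\cA$.

For a bounded measurable function $V$, let
\[
\cQ V(s,y,a)=\int_\cS p(s'|s,a)\,V\big(s',y-c(s,a,s')\big)\,\nu_\cS(\dd s').
\]
As a function of $((s,y,a),s')$, the integrand is
$\sB(\cS\times\R\times\cA)\otimes\sL$-measurable. By Fubini's theorem,
\begin{equation}\label{eq:borel}
\cQ V\text{ is a bounded Borel function on }\cS\times\R\times\cA.
\end{equation}
In particular, the augmented transition is a probability kernel, and each
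policy defines a Markov chain. Its value function
\[
V^\pi_t(s,y)=\E_\pi\left[F\left(\sum_{k=t}^{T-1}c(S_k,A_k,S_{k+1})-y\right)
\,\middle|\,S_t=s,\ Y_t=y\right]
\]
is bounded and measurable, and conditioning on the first step gives
\begin{equation}\label{eq:eval}
V^\pi_T(s,y)=F(-y),\qquad
V^\pi_t(s,y)=\int_\cA\cQ V^\pi_{t+1}(s,y,a)\,\pi(\dd a|t,s,y).
\end{equation}

\section{Methodology}\label{sec:meth}

Each class of policies has its own Bellman operator. Case (a) below is
Theorem~1 of HLY, with their operator and with point masses admitted, as they
are in their proof. Case (b) keeps their requirement that policies be
densities. Essential infima are taken with respect to $\nu_\cA$.

\begin{theorem}[Bellman Equation]\label{thm}
Let Assumption~\ref{ass} hold, and consider either of the following cases:
\begin{itemize}
\item[(a)] $\mathcal P=\bar\Pi$ and
$\mathcal JV(s,y)=\inf_{a\in\cA}\cQ V(s,y,a)$;
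\item[(b)] $\mathcal P=\tilde\Pi$ and
$\mathcal JV(s,y)=\essinf_{a\in\cA}\cQ V(s,y,a)$.
\end{itemize}
Then the recursion
\[
V^*_T(s,y)=F(-y),\qquad V^*_t=\mathcal JV^*_{t+1},\quad t=T-1,\dots,0,
\]
defines bounded measurable functions, and $V^*_t\le V^\pi_t$ for all $t$ and
all $\pi\in\mathcal P$. Moreover, there are policies $\pi_n\in\mathcal P$,
$n\ge1$, such that
\begin{equation}\label{eq:rate}
0\le V^{\pi_n}_t(s,y)-V^*_t(s,y)\le\frac{T-t}{n}
\qquad\text{for all }0\le t\le T,\ s\in\cS,\ y\in\R.
\end{equation}
These policies are point masses in case (a) and Borel densities in case (b).
\end{theorem}

Read literally, the statement in HLY pairs the operator of (a) with the
policies of (b). The next example, in the style of \citet{Bl65}, shows that
this pairing is false in general. It also explains our choice of
$\sigma$-field.

\begin{example}\label{ex}
Let $\cS=\cA=[0,1]$ with Lebesgue measure, $T=1$, $p\equiv1$ and
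$f(x,\upsilon)=x$. For a Borel set $B\subset\cS\times\cA$, take
$c(s,a,s')=1-\mathbf 1_B(s,a)$. Writing $\pr$ for the projection onto $\cS$,
we have in case (a)
\[
V_0^*(s,0)=1-\mathbf 1_{\pr B}(s).
\]
\begin{itemize}
\item[(1)] If $B=\cS\times\{0\}$, then $V_0^*(s,0)=0$, whereas
$V_0^\pi(s,0)=1$ for every density $\pi$. So point masses cannot be excluded
from (a).
\item[(2)] There is a Borel set $B$ for which $\pr B$ is not Borel
\citep{So17}. Values of Borel kernels are Borel, so they cannot converge
pointwise to $V_0^*$. Thus $\sL$ cannot be replaced by $\sB(\cS)$ in (a).
\item[(3)] For every Borel set $B$, case (a) implies that $\pr B$ is Lebesgue
measurable. Every complete proof of (a) therefore yields this projection
theorem.
\end{itemize}
\end{example}

Theorem~\ref{thm} determines exactly when the literal statement holds. Its
recursion and its lower bound always do, because $\tilde\Pi\subset\bar\Pi$.
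Its remaining assertion is settled as follows.

\begin{proposition}\label{prop}
Let $V^*_t$ and $W^*_t$ be the solutions in cases (a) and (b), respectively.
There are $\pi_n\in\tilde\Pi$ with $V_t^{\pi_n}\to V_t^*$ pointwise on
$\cS\times\mathcal Y$ for all $t$ if and only if $V^*_t=W^*_t$ on
$\cS\times\mathcal Y$ for all $t$. This equality holds if $\cA$ is countable
with counting measure. It also holds if $\nu_\cA$ has full support and $p$ and
$c$ are continuous in $a$.
\end{proposition}

\begin{remark}
HLY ask only that a density be measurable in the action and in the state
separately. The densities constructed in (b) meet this requirement. Our lower
bounds use only monotonicity of integrals, so they hold for every such density
for which \eqref{eq:eval} makes sense. Proposition~\ref{prop} is therefore
unaffected by this choice of definition.
\end{remark}

\begin{remark}[Comparison with the standard proof]
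The argument of \citet{BS78} first develops analytic sets and proves their
universal measurability (Corollary~7.42.1). It then treats universally
measurable kernels (Propositions~7.45--7.46), infima and integrals of lower
semianalytic functions (Propositions~7.47--7.48), and selection
(Propositions~7.49--7.50). Here \eqref{eq:borel} replaces the results on
kernels and integrals. Lemmas~\ref{lem:closed} and~\ref{lem:select}, with the
countable infimum \eqref{eq:countable}, replace the rest. Case (b) needs
neither lemma. The standard theory covers more general models; our savings
come from the transition density, the compactness and the continuity of $f$,
all of which HLY assume.
\end{remark}

\begin{remark}[Origins of the argument]\label{rem:credit}
Lemma~\ref{lem:select} is a special case of the selection theorem of
\citet{Ja41} and \citet{vN49}. The compact set in its proof is built by the
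capacitability argument of \citet{Ch54}. Lemma~\ref{lem:closed} isolates the
one property of Borel sets that this argument uses. It is a sequential
substitute for analyticity, close to the complete sequences of covers of
\citet{Fr63}. Other short proofs of projection and selection theorems are
given by \citet{Lo19} and \citet{Th23}. Writing an infimum through countably
many selectors is a familiar device \citep{CV77}, and Step~2 below is the
usual verification argument, whose lower bound also appears in HLY. What we
contribute is the shorter route through these ideas.
\end{remark}

\section{Proofs}\label{sec:proofs}

Two lemmas prepare case (a). Besides basic measure theory, they use the fact
that every nonempty compact metric space is a continuous image of the Cantor
set \citep[Theorem~4.18]{Ke95}.

\begin{lemma}\label{lem:closed}
For every Borel subset $B$ of a metric space $Z$, there are functions
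$N_1,N_2,\ldots:Z\to\mathbb N$ with the following property: if $z_k\in B$,
$z_k\to z$, and $\sup_kN_j(z_k)<\infty$ for each $j$, then $z\in B$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:closed}]
Call a set good if it has such a countable family of functions. Closed sets
are good. Given good sets $B_1,B_2,\dots$, pool their families. The pooled
family works for $\bigcap_iB_i$. For $\bigcup_iB_i$, add the function
$N(z)=\min\{i:z\in B_i\}$, set equal to $1$ off the union. If $N(z_k)$ is
bounded, then a subsequence of $(z_k)$ lies in a single $B_i$, and the family
of that set gives $z\in B_i$. So countable unions are good, and in particular
open sets are good. The good sets with good complements thus form a
$\sigma$-field containing the closed sets.
\end{proof}

\begin{lemma}\label{lem:select}
For every Borel set $B\subset\cS\times\cA$, there is an $\sL$-measurable map
$d:\cS\to\cA$ such that $(s,d(s))\in B$ for all $s\in\pr B$.
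\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:select}]
Pulling $B$ back along a continuous map from the Cantor set onto $\cA$, we may
assume that $\cA\subset[0,1]$. Let $\mu$ be a probability measure with the
same null sets as $\nu_\cS$. Its outer measure $\mu^*$ is continuous along
increasing sequences of arbitrary sets, as one sees by taking measurable
hulls.

Fix $r<\mu^*(\pr B)$, and take $N_1,N_2,\dots$ from Lemma~\ref{lem:closed}. By
this continuity, we can choose integers $m_1,m_2,\dots$ one after another so
that the sets
\[
B_k=\{z\in B:N_1(z)\le m_1,\dots,N_k(z)\le m_k\}
\]
satisfy $\mu^*(\pr B_k)>r$. Let $K=\bigcap_k\overline{B_k}$. Each point of $K$
is a limit of points $z_k\in B_k$, and $N_j(z_k)\le m_j$ for $k\ge j$. Hence
$K\subset B$. The sets $\overline{B_k}$ are compact and decreasing, so
$\pr K=\bigcap_k\pr\overline{B_k}$ and $\mu(\pr K)\ge r$.

Letting $r\uparrow\mu^*(\pr B)$, we obtain compact sets
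$K_1,K_2,\ldots\subset B$ such that the Borel set $E=\bigcup_i\pr K_i$ has
measure $\mu^*(\pr B)$. Thus $(\pr B)\setminus E$ is null. For $s\in E$, take
the first $i$ with $s\in\pr K_i$ and put $d(s)=\min\{a:(s,a)\in K_i\}$. This
minimum is at most $b$ exactly when $s$ lies in the compact set
$\pr(K_i\cap\{a\le b\})$, so $d$ is Borel on $E$. On the null set
$(\pr B)\setminus E$, choose any $d(s)$ with $(s,d(s))\in B$, and let $d$ be
constant off $\pr B$. Since $\sL$ is complete, $d$ is $\sL$-measurable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
\textbf{Step 1: Construction.} The function $V_T^*$ is bounded and measurable.
Suppose that $V^*_{t+1}$ is too. By \eqref{eq:borel}, $Q_t=\cQ V^*_{t+1}$ is
bounded and Borel, so $V^*_t$ is defined and bounded. We show that $V_t^*$ is
measurable, and we construct $\pi_n(\cdot|t,s,y)$ concentrated on
\[
G_n(s,y)=\{a\in\cA:Q_t(s,y,a)<V^*_t(s,y)+1/n\}.
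\]

\emph{Case (a).} Apply Lemma~\ref{lem:select} to the Borel sets
$\{(s,a):Q_t(s,q,a)<r\}$ with $q,r\in\mathbb Q$, and list the resulting maps
as $d_1,d_2,\dots$. We claim that
\begin{equation}\label{eq:countable}
V_t^*(s,y)=\inf_{k\ge1}Q_t(s,y,d_k(s))\qquad\text{for all }s,y.
\end{equation}
If $y$ and $r>V_t^*(s,y)$ are rational, the map $d_k$ attached to $(y,r)$
satisfies $Q_t(s,y,d_k(s))<r$. This proves \eqref{eq:countable} for rational
$y$. Both sides have the modulus of continuity $\omega$ in $y$, because
$V_T^*$ has it and both $\cQ$ and infima preserve it. So \eqref{eq:countable}
holds for all $y$, and $V_t^*$ is measurable. Let $\pi_n(\cdot|t,s,y)$ be the
point mass at $d_k(s)$, for the first $k$ with $d_k(s)\in G_n(s,y)$. This
index exists by \eqref{eq:countable}, and it is measurable in $(s,y)$ because
each of these countably many conditions is.

\emph{Case (b).} Choose a Borel function $w>0$ such that
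$\lambda(\dd a)=w(a)\nu_\cA(\dd a)$ is a probability measure. By the
definition of the essential infimum,
\[
V_t^*(s,y)<r\iff\lambda\{a:Q_t(s,y,a)<r\}>0.
\]
Hence $V_t^*$ is Borel by Fubini's theorem, and $\lambda(G_n(s,y))>0$. Take
the Borel density
\[
\pi_n(a|t,s,y)=\frac{w(a)\,\mathbf 1_{G_n(s,y)}(a)}{\lambda(G_n(s,y))}.
\]

\textbf{Step 2: Verification.} All value functions agree at time $T$. Suppose
that the asserted inequalities hold at time $t+1$. For $\pi\in\mathcal P$, in
either case, $Q_t(s,y,a)\ge V^*_t(s,y)$ for $\pi(\cdot|t,s,y)$-almost every
$a$. So \eqref{eq:eval} gives
\[
V_t^\pi(s,y)\ge\int_\cA Q_t(s,y,a)\,\pi(\dd a|t,s,y)\ge V_t^*(s,y).
\]
Since $\pi_n(\cdot|t,s,y)$ is concentrated on $G_n(s,y)$, it also gives
\[
V_t^{\pi_n}(s,y)\le\int_\cA Q_t(s,y,a)\,\pi_n(\dd a|t,s,y)+\frac{T-t-1}{n}
\le V_t^*(s,y)+\frac{T-t}{n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
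An infimum is at most the essential infimum. By backward induction and
case (b), we therefore have $V^*_t\le W^*_t\le V_t^\pi$ for all
$\pi\in\tilde\Pi$. Convergence to $V_t^*$ thus forces $V^*_t=W^*_t$.
Conversely, if this equality holds, the policies of case (b) converge as
required.

For counting measure, the two kinds of infimum coincide. If $p$ and $c$ are
continuous in $a$, then $Q_t=\cQ V^*_{t+1}$ satisfies
\begin{align*}
|Q_t(s,y,a')-Q_t(s,y,a)|
&\le\|F\|_\infty\int_\cS|p(s'|s,a')-p(s'|s,a)|\,\nu_\cS(\dd s')\\
&\quad+\int_\cS p(s'|s,a)\,\omega\big(|c(s,a',s')-c(s,a,s')|\big)\,
\nu_\cS(\dd s').
\end{align*}
As $a'\to a$, the first term vanishes by Scheff\'e's lemma and the second by
dominated convergence. When $\nu_\cA$ has full support, the infimum of a
continuous function equals its essential infimum. Backward induction then
gives $V_t^*=W_t^*$.
\end{proof}

\small
\begin{thebibliography}{99}

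\bibitem[B\"auerle and Ott(2011)]{BO11}
B\"auerle, N. and Ott, J. (2011). Markov decision processes with
Average-Value-at-Risk criteria. \emph{Mathematical Methods of Operations
Research}, 74:361--379.

\bibitem[B\"auerle and Rieder(2014)]{BR14}
B\"auerle, N. and Rieder, U. (2014). More risk-sensitive Markov decision
processes. \emph{Mathematics of Operations Research}, 39:105--120.

\bibitem[Bertsekas and Shreve(1978)]{BS78}
Bertsekas, D.~P. and Shreve, S.~E. (1978). \emph{Stochastic Optimal Control:
The Discrete-Time Case}. Academic Press.

\bibitem[Blackwell(1965)]{Bl65}
Blackwell, D. (1965). Discounted dynamic programming. \emph{Annals of
Mathematical Statistics}, 36:226--235.

\bibitem[Blackwell et~al.(1974)]{BFO74}
Blackwell, D., Freedman, D., and Orkin, M. (1974). The optimal reward operator
in dynamic programming. \emph{Annals of Probability}, 2:926--941.

\bibitem[Castaing and Valadier(1977)]{CV77}
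Castaing, C. and Valadier, M. (1977). \emph{Convex Analysis and Measurable
Multifunctions}. Springer.

\bibitem[Ch\'avez and Li(2026)]{CL26}
Ch\'avez, C. and Li, Y. (2026). Sample complexity for Markov decision
processes and stochastic optimal control with static risk measures.
arXiv:2604.04795.

\bibitem[Choquet(1954)]{Ch54}
Choquet, G. (1954). Theory of capacities. \emph{Annales de l'Institut
Fourier}, 5:131--295.

\bibitem[Frol\'ik(1963)]{Fr63}
Frol\'ik, Z. (1963). On the descriptive theory of sets. \emph{Czechoslovak
Mathematical Journal}, 13:335--359.

\bibitem[Han et~al.(2025)]{HLY}
Han, S., Liu, Y., and Yu, X. (2025). Risk-sensitive reinforcement learning
based on convex scoring functions. arXiv:2505.04553.

\bibitem[Jankov(1941)]{Ja41}
Jankov, V. (1941). Sur l'uniformisation des ensembles $A$. \emph{Doklady
Akademii Nauk SSSR}, 30:597--598.

\bibitem[Kechris(1995)]{Ke95}
Kechris, A.~S. (1995). \emph{Classical Descriptive Set Theory}. Springer.

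\bibitem[Kerimkulov et~al.(2023)]{KLSSZ}
Kerimkulov, B., Leahy, J.-M., \v{S}i\v{s}ka, D., Szpruch, L., and Zhang, Y.
(2023). A Fisher--Rao gradient flow for entropy-regularised Markov decision
processes in Polish spaces. arXiv:2310.02951.

\bibitem[Lowther(2019)]{Lo19}
Lowther, G. (2019). Proof of the measurable projection and section theorems.
\emph{Almost Sure} (almostsuremath.com), 10 January 2019.

\bibitem[Souslin(1917)]{So17}
Souslin, M. (1917). Sur une d\'efinition des ensembles mesurables $B$ sans
nombres transfinis. \emph{Comptes Rendus de l'Acad\'emie des Sciences, Paris},
164:88--91.

\bibitem[Theodorakopoulos(2023)]{Th23}
Theodorakopoulos, S. (2023). New proofs to measurable, predictable and
optional section theorems. arXiv:2310.13086.

\bibitem[von Neumann(1949)]{vN49}
von Neumann, J. (1949). On rings of operators. Reduction theory. \emph{Annals
of Mathematics}, 50:401--485.

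\bibitem[Yu(2019)]{Yu19}
Yu, H. (2019). On Markov decision processes with Borel spaces and an average
cost criterion. arXiv:1901.03374.

\end{thebibliography}

\end{document}
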